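# When Is a Schrödinger Bridge Surrogate Exact? A Liouville Theorem for Brascamp–Lieb Critical Points

Claude

*Autonomous unpublished manuscript*

## Abstract

An annealed surrogate lifts slice distributions to a law on objects by tilting a prior with tempered density ratios. It can converge to the multi-marginal Schrödinger bridge only if its zero-noise limit has the target marginals. We determine all targets with this property for Gaussian priors and linear renderers, throughout the range of weights in which the surrogate is always normalizable. Apart from independent blocks, the targets must be Gaussian. Below the critical weight they must be the prior's own marginals. These statements follow from a Liouville theorem: for every Brascamp–Lieb inequality with a finite constant, every positive integrable solution of the Euler–Lagrange system is a global maximizer. No smoothness, symmetry, moment or entropy assumption is needed. In particular, every nonnegative critical point of the non-endpoint Young convolution inequality is Gaussian.

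## 1 Introduction

A model for 2D slices can be turned into a law on 3D objects by reweighting. Each slice is scored by the ratio of its target density to its density under an object prior. The prior is then tilted by a tempered product of these ratios. Chen, Xu and Singh [1] compare this *annealed surrogate* with the multi-marginal Schrödinger bridge, the law nearest to the prior among those with the target marginals.

Their convergence rate rests on a noise-alignment condition. As they point out, this condition can hold only if the zero-noise surrogate is already the bridge. The slices in their worked Gaussian example are independent, which leaves a question:

> When the slices are dependent, for which targets is the surrogate exact?

**Why the answer is not evident.** Exactness is a system of $N$ nonlinear integral equations for $N$ densities. For a Gaussian prior and linear renderers, it is the Euler–Lagrange system of a Brascamp–Lieb inequality. The maximizers of these inequalities are well understood. But the functional is not concave, so there could be other critical points. Such points do exist if the densities may vanish (§4).

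### 1.1 The surrogate and its fixed-point equation

Write $\gamma_d$ for the standard Gaussian law and density on $\mathbb R^d$. After whitening, the prior is $p_0=\gamma_n$ on $\Theta=\mathbb R^n$, and the renderers $S_i:\Theta\to\mathbb R^{d_i}$ satisfy $S_iS_i^\top=\mathrm{Id}$. Let $E_i=S_i^\top S_i$ be the associated projections. As in [1], the targets $q_1,\dots,q_N$ are probability densities that are positive almost everywhere. With $\ell_i=\log(q_i/\gamma_{d_i})$ and weights $w_i>0$, the surrogate is

$$\frac{d\Pi_\tau}{dp_0}(\theta)\propto\exp\Big(\beta(\tau)\sum_i w_i\,\ell_i(S_i\theta)\Big),\qquad \beta(\tau)=\frac1{\sigma(\tau)^2+\sigma_{\rm data}^2}.$$

Let $\Pi_0$ be the surrogate at $\sigma=0$, and set

$$c_i=w_i/\sigma_{\rm data}^2,\qquad M=\sum_i c_iE_i .$$

We use the Gaussian form of the geometric Brascamp–Lieb inequality [3, 4, 13]. For $a_i>0$ and measurable $r_i\ge0$,

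$$\sum_i a_iE_i\preceq \mathrm{Id}\quad\Longrightarrow\quad \int\prod_i r_i(S_i\theta)^{a_i}\,d\gamma_n\le\prod_i\Big(\int r_i\,d\gamma_{d_i}\Big)^{a_i}. \tag{1}$$

So $\Pi_0$ is normalizable for all targets when $M\preceq\mathrm{Id}$. The converse follows by taking $q_i=\mathcal N(0,a\,\mathrm{Id})$ with $a$ large.

**The general problem.** A *datum* consists of a matrix $Q\succeq0$, linear surjections $S_i:\Theta\to\mathbb R^{d_i}$ with $d_i\ge0$, and numbers $c_i>0$. For nonnegative integrable $g_i$, define

$$\Lambda(g)=\int_\Theta e^{-\langle\theta,Q\theta\rangle/2}\prod_i g_i(S_i\theta)^{c_i}\,d\theta .$$

The datum is *finite* if $\Lambda$ is bounded on tuples of probability densities. A tuple $q$ of a.e. positive probability densities is *exact* if

$$\Pi(\theta)=\frac{e^{-\langle\theta,Q\theta\rangle/2}}{\Lambda(q)}\prod_i q_i(S_i\theta)^{c_i}\quad\text{satisfies}\quad (S_i)_\#\Pi=q_i\ \text{ for all } i. \tag{2}$$

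This is the Euler–Lagrange system of $\Lambda$ under the constraints $\int q_i=1$. The choice $Q=0$ gives the classical Brascamp–Lieb inequalities [9, 19]. The choice $Q=\mathrm{Id}-M$ gives $\Pi=\Pi_0$, and that datum is finite by (1).

### 1.2 Outline of the argument and main results

For $I\subseteq\{1,\dots,N\}$, put

$$c(I)=\sum_{i\in I}c_i,\qquad K_I=\sum_{i\in I}\ker S_i,\qquad U_I=\ker Q\cap\bigcap_{j\notin I}\ker S_j .$$

A *free block* is a nonzero subspace $U_I$ with $c(I)=1$. Along such a block the surrogate takes a geometric mean of the slice densities. We first show that an exact law factors over the free blocks. On the remaining space we prove that its Fisher information is finite. Two integrations by parts then lead to a Gaussian.

**Informal Theorem 1 (No spurious critical points).** For every finite datum, every exact tuple maximizes $\Lambda$. The law $\Pi$ is the product of a Gaussian and one factor for each free block (Theorem 4.1).

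**Informal Theorem 2 (All exact targets).** If $\|M\|<1$, the surrogate is exact only when every target equals its prior-induced marginal. If $\|M\|=1$, one may also shift and suitably rescale the prior inside the top eigenspace of $M$, and choose any positive density on each free block. There are no other exact targets (Theorem 4.2).

The paper makes three **contributions**. **(a) Regularity.** Once the free blocks are removed, merely integrable solutions of (2) have finite Fisher information. **(b) A Liouville theorem.** The classification of Brascamp–Lieb maximizers extends to all positive critical points, and a finite datum without maximizers has no positive critical point. **(c) The scope of noise alignment.** For $M\preceq\mathrm{Id}$, we list every target for which the annealed surrogate converges to the bridge. The appendices contain complete proofs.

## 2 An exact law factors over the free blocks

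**Setup.** Throughout §§2–3 the datum is finite and $q$ is exact. Expectations refer to $\theta\sim\Pi$, and functions of the $i$th slice are evaluated at $S_i\theta$. Linear changes of coordinates preserve finiteness, exactness and maximality. We may therefore always assume $S_iS_i^\top=\mathrm{Id}$.

**Proposition 2.1 (Factorization).** *If $c(I)>1$, then $K_I=\Theta$. If $c(I)=1$, then $\Theta=U_I\oplus K_I$, and $\Pi=\nu\otimes\Pi'$ is a product over this decomposition. The restriction of the datum to $K_I$ is then finite, and the marginals $q'$ of $\Pi'$ are exact for it. If $q'$ is a maximizer, so is $q$.*

*Proof sketch.* Translate $\Pi$ by a vector in $U_I$. The likelihood ratio of the object is a geometric mean of the slice likelihood ratios. All these ratios have expectation one, so they coincide. A localization estimate shows that $U_I$ and $K_I$ span $\Theta$. Appendix A gives the details. □

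**What remains.** Call a datum *reduced* if it has no free block. For a reduced datum with an exact tuple, Proposition 2.1 gives

$$c(I)\ge1\quad\Longrightarrow\quad K_I=\Theta,\ \text{ equivalently }\ \bigcap_{i\in I}\operatorname{ran}E_i=\{0\}. \tag{3}$$

Thus the slices that share any one direction have total weight less than one.

## 3 The remaining targets have finite Fisher information

The fiber integrals in (2) can run over subspaces of high codimension, and different slices can share directions. The equation therefore has no obvious smoothing property. We obtain regularity by showing that weakly vanishing perturbations lower $\Lambda$ at a quadratic rate.

**Proposition 3.1 (Weakly null perturbations).** *Let the datum be reduced. Let $g^m$ be tuples of probability densities with*

$$0<h_m^2:=\sum_i\big\|\sqrt{g_i^m}-\sqrt{q_i}\big\|_2^2\to0,\qquad \frac{\sqrt{g_i^m}-\sqrt{q_i}}{h_m}\rightharpoonup0\ \text{ in }L^2(\mathbb R^{d_i}).$$

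*Then $\liminf_m\,(\Lambda(g^m)-\Lambda(q))/h_m^2<0$.*

*Proof sketch.* A weakly null sequence oscillates or concentrates. By (3), slices of total weight at least one cannot share a high frequency. They also rarely concentrate at the same place. When the active slices have total weight below one, strict concavity gives the loss. The full argument is in Appendix B. □

**Theorem 3.2 (Regularity).** *If the datum is reduced, then $\sqrt{q_i}\in H^1(\mathbb R^{d_i})$ and $x\cdot\nabla\sqrt{q_i}\in L^2(\mathbb R^{d_i})$ for every $i$.*

*Proof sketch.* Translate or dilate all slices by an amount $t$. For one sign of $t$, this lowers $\Lambda$ by at most $O(t^2)$. If the Hellinger distance moved were much larger than $|t|$, the normalized perturbation would be weakly null, contradicting Proposition 3.1 (Appendix B.3). □

## 4 The Liouville theorem and the exact targets

**Theorem 4.1 (Liouville theorem).** *Let $q$ be an exact tuple for a finite datum. Then $q$ maximizes $\Lambda$ over all tuples of probability densities. Moreover,*

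$$\Theta=V_0\oplus V_1\oplus\dots\oplus V_k,$$

*where $V_1,\dots,V_k$ are the free blocks and $V_0\subseteq K_I$ whenever $c(I)=1$. The law $\Pi$ is a product over this decomposition, and its factor on $V_0$ is Gaussian.*

*Proof sketch.* Remove the free blocks. Let $s$ and $s_i$ be the scores of $\Pi$ and $q_i$, and choose coordinates in which $\mathbb E[ss^\top]=\mathrm{Id}$. Testing the equation against $s$ and against $\theta$ gives

$$\sum_i c_i\,\mathbb E|S_is-s_i|^2+\mathbb E\big|Q^{1/2}(s+\theta)\big|^2=0. \tag{4}$$

This forces $Q+\sum_ic_iE_i=\mathrm{Id}$. Together with (3), it also forces $s$ to be affine. Appendix C.1 contains the proof. □

**Back to the bridge.** Take $Q=\mathrm{Id}-M\succeq0$. A vector $v$ in a free block $U_I$ satisfies $v=\sum_{i\in I}c_iE_iv$, so $E_iv=v$ for all $i\in I$. The free blocks are therefore mutually orthogonal joint eigenspaces of the $E_i$. Let $V_0$ be the orthogonal complement of their sum.

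**Theorem 4.2 (Exact targets).** *Assume $M\preceq\mathrm{Id}$. Then $\Pi_\tau\to\Pi_0$ in total variation as $\sigma(\tau)\downarrow0$, and the following are equivalent.*

1. *$\Pi_0$ has the marginals $q_1,\dots,q_N$.*
2. *The $q_i$ are the marginals of $P=\mathcal N(m,\Sigma)\otimes\nu_1\otimes\dots\otimes\nu_k$. Here the $\nu_l$ are a.e. positive densities on the free blocks, $m\in V_0$, $\Sigma\succ0$ acts on $V_0$, and on $V_0$*

$$Mm=m,\qquad \Sigma E_i=E_i\Sigma\ \ \text{for all } i,\qquad(\mathrm{Id}-M)(\Sigma-\mathrm{Id})=0. \tag{5}$$

*If these hold, then $\Pi_0=P$, and $P$ is the bridge whenever the bridge problem has finite value. Otherwise, as $\sigma(\tau)\downarrow0$, the surrogate stays a positive total-variation distance from the set of laws with the target marginals.*

When $\|M\|<1$, there are no free blocks and (5) forces $P=p_0$. In that range, noise alignment can hold only if the prior already solves the bridge problem.

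**Two examples.** The example in [1] has four independent slices with $c_i=1$. Each coordinate is a free block, so any positive targets would be exact there. For tomography, take $N\ge3$ equally spaced lines in $\mathbb R^2$ and $c_i=\beta_0/N$, so that $M=(\beta_0/2)\,\mathrm{Id}$. For $\beta_0<2$, only the prior is exact. For $\beta_0=2$, the exact laws are $\mathcal N(m,a\,\mathrm{Id})$.

The case $Q=0$ includes Young's inequality, where positivity is automatic.

**Corollary 4.3 (Young's inequality).** *Let $1<p_1,p_2,p_3<\infty$ with $\sum_i1/p_i=2$. Suppose nonzero functions $0\le u_i\in L^{p_i}(\mathbb R^d)$ and constants $\lambda_i>0$ satisfy*

$$u_i(-x)^{p_i-1}=\lambda_i\,(u_j*u_k)(x)\quad\text{a.e., whenever }\{i,j,k\}=\{1,2,3\}.$$

*Then the $u_i$ are Gaussian functions and attain the sharp constant in Young's inequality.*

**Both restrictions matter.** Positivity cannot be dropped from Theorem 4.1. Take the three coordinate planes in $\mathbb R^3$, with $c_i=1/2$ and $Q=0$. The marginals of the uniform law on $[0,1]^3\cup[2,3]^3$ solve (2) with $\Lambda=2^{-1/2}$. A single cube gives $\Lambda=1$.

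The bound $\|M\|\le1$ cannot be raised either. On $\mathbb R^2$, take $S_1=\mathrm{Id}$, $S_2\theta=\theta_2$ and $(c_1,c_2)=(1,\varepsilon)$. Then $\|M\|=1+\varepsilon$, and every positive density with second marginal $\gamma_1$ gives an exact pair. Appendix C.3 gives a non-Gaussian exact pair for two correlated scalar slices with $\|M\|<1.07$.

## 5 Related work

**Bridge surrogates.** The surrogate, and the observation that alignment requires exactness, are from [1]. When $\sum_ic_i=1$, the surrogate is a normalized step of generalized iterative scaling [16]. We identify an exact surrogate with the bridge through Csiszár's Pythagorean identity [15].

**Maximizers and near-maximizers.** Lieb [19] proved that Gaussians determine the Brascamp–Lieb constant. Bennett, Carbery, Christ and Tao [5] characterized the data that have maximizers, and showed that critical points among centered Gaussians are maximizers. Valdimarsson [20] classified all maximizers for $Q=0$, and Courtade [14] recast this classification in terms of independence. Our free blocks correspond to their independent subspaces, and the product form in §4 is the one they found. Recent stability theorems describe tuples whose value is close to the maximum [2, 6]. Theorem 4.1 assumes neither Gaussianity nor anything about the value. To our knowledge, it is new even for Young's inequality.

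**Critical points.** The analogous classification for the conformal Hardy–Littlewood–Sobolev equation is due to Chen, Li and Ou [12] and Li [18]. Their proofs use moving planes and spheres. General Brascamp–Lieb data lack the required reflection symmetries.

**Tools.** The conditional-expectation formula for scores goes back to Stam and Blachman [7]. Fisher information inequalities drive the heat-flow proofs in [10, 11], and the link between maximizers and marginals is developed in [10]. For geometric data and smooth, rapidly decaying positive solutions, heat-flow monotonicity [5, 11] already suggests rigidity, since the dissipation must vanish at a critical point. Here we also treat rough solutions and data not known to be geometric. The regularity proof uses Kadec–Pełczyński subsequence splitting [17] and Nirenberg's difference quotients. Testing against $\theta$ is Pohozaev's device.

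## 6 Conclusions

For Gaussian priors and linear renderers with $M\preceq\mathrm{Id}$, the exact targets are the positive Brascamp–Lieb maximizers. Non-Gaussian structure can be reproduced only on independent blocks of total weight one. For every target outside the list in Theorem 4.2, a bias remains at zero noise.

**Open questions.** The theorem does not bound the size of this bias, and a description of nearly exact targets is open. So is the general classification for $\|M\|>1$. We also do not know whether a datum with $Q\succeq0$ and infinite constant can have a rough exact tuple.

## A Proofs for the factorization

Write $Z=\Lambda(q)$. Rescaling $\theta$ shows that the datum stays finite when $Q$ is replaced by $Q/2$. Fix $C_0$ such that both functionals are at most $C_0\prod_i\|g_i\|_1^{c_i}$. In particular,

$$\mathbb E\,e^{\langle\theta,Q\theta\rangle/4}<\infty. \tag{6}$$

**Lemma A.1 (Localization).** *For every $I$ and $\varepsilon>0$, there is $R$ such that for all integrable $g_i\ge0$,*

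$$\Lambda(g_I,q_{I^c})\le\varepsilon\prod_{i\in I}\|g_i\|_1^{c_i}+R\int_{\operatorname{dist}(\theta,U_I)\le R}\ \prod_{i\in I}g_i(S_i\theta)^{c_i}\,d\theta .$$

*Proof.* For $j\notin I$, let $D_j=\{x:|x|>t\text{ or }q_j(x)>t\}$. Relative to $\prod_{I}\|g_i\|_1^{c_i}$, the region $S_j\theta\in D_j$ contributes at most $C_0(\int_{D_j}q_j)^{c_j}$, and the region $\langle\theta,Q\theta\rangle>t$ contributes at most $C_0e^{-t/4}$. These bounds sum to less than $\varepsilon$ for large $t$. The remaining region lies within bounded distance of $U_I$, and on it the omitted factors are bounded. □

*Proof of Proposition 2.1.* Let $A$ be a nonempty open set invariant under translation by $K_I$. For $i\in I$, we have $A=S_i^{-1}(S_iA)$. By exactness, the functions $g_i=q_i\mathbf 1_{S_iA}$ satisfy

$$\|g_i\|_1=\Pi(A)>0,\qquad\Lambda(g_I,q_{I^c})=Z\,\Pi(A). \tag{7}$$

Hence $Z\,\Pi(A)\le C_0\Pi(A)^{c(I)}$. If $K_I\ne\Theta$, then $\Pi(A)$ can be arbitrarily small, so $c(I)\le1$.

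Now let $c(I)=1$, and take $R$ from Lemma A.1 with $\varepsilon=Z/2$. If $U_I+K_I\ne\Theta$, apply (7) to $A=\{\operatorname{dist}(\theta,U_I+K_I)>R\}$. The integral in the lemma vanishes, giving $Z\le Z/2$. Therefore $U_I+K_I=\Theta$.

For $v\in U_I$, set

$$L=\frac{\Pi(\theta+v)}{\Pi(\theta)},\qquad L_i=\frac{q_i(S_i\theta+S_iv)}{q_i(S_i\theta)}.$$

Then $L=\prod_IL_i^{c_i}\le\sum_Ic_iL_i$. Positivity and exactness give $\mathbb EL=\mathbb EL_i=1$. Equality thus holds in the arithmetic–geometric mean inequality, so $L=L_i$ a.e. for every $i\in I$. It follows that $L$ is invariant under $K_I$: for all $v\in U_I$ and $k\in K_I$,

$$\Pi(\theta+v+k)\,\Pi(\theta)=\Pi(\theta+v)\,\Pi(\theta+k)\quad\text{for a.e. }\theta. \tag{8}$$

Suppose $0\ne v\in U_I\cap K_I$. Then $(\Pi(\theta+jv))_{j\in\mathbb Z}$ is a positive geometric sequence for a.e. $\theta$. Such a sequence is not summable, contradicting the integrability of $\Pi$. So $\Theta=U_I\oplus K_I$. By Fubini, (8) now reads $\Pi(u',k')\Pi(u,k)=\Pi(u',k)\Pi(u,k')$ almost everywhere. Integrating in $(u',k')$ gives $\Pi=\nu\otimes\Pi'$.

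For $i\in I$, the inclusion $\ker S_i\subseteq K_I$ identifies the $i$th slice space with $U_I\times S_iK_I$, and $q_i=\nu\otimes q_i'$. For $j\notin I$, the slice space is $S_jK_I$, and $q_j=q_j'$. Let $\Lambda'$ be the restricted functional. In these coordinates,

$$\Lambda(\nu\otimes g'_I,\,g'_{I^c})=\Lambda'(g'),\qquad \Lambda(g)=\int_{U_I}\Lambda'\big(g_I(u,\cdot),\,g_{I^c}\big)\,du .$$

The first identity shows that the restricted datum is finite and that $\Lambda(q)=\Lambda'(q')$. Cancelling $\nu$ in (2) shows that $q'$ is exact. The second identity and Hölder's inequality give $\sup\Lambda\le\sup\Lambda'$, which proves the last claim. □

## B Proofs for regularity

In this appendix the datum is reduced, so (3) holds. Let $\kappa=\max\{c(I):c(I)<1\}$. We often omit the sequence index $m$.

### B.1 Concentration, oscillation and concavity

**Lemma B.1 (Rare events rarely coincide).** *Let $c(I)\ge1$, and let $0\le g^m\to q$ in $L^1$. Suppose that $\int_{A_i^m}(q_i+g_i^m)\le\delta_m$ for $i\in I$, where $0<\delta_m\to0$. Then*

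$$\Lambda\big((g_i^m\mathbf 1_{A_i^m})_{i\in I},\,g^m_{I^c}\big)=o(\delta_m).$$

*Proof.* The left side is $O(\delta_m^{c(I)})$, so assume $c(I)=1$. Then $U_I=\{0\}$. Put $\tilde g_i=g_i\mathbf 1_{A_i}/\delta_m$ and $F_m=\prod_I\tilde g_i(S_i\theta)^{c_i}$. For $j\notin I$, use $g_j^{c_j}\le2^{c_j}(q_j^{c_j}+|g_j-q_j|^{c_j})$. By Lemma A.1, the left side divided by $\delta_m$ is at most

$$C\varepsilon+CR\int_{|\theta|\le R}F_m\,d\theta+o(1).$$

By (3), $\|\sum_Ic_iE_i\|<1$. So (1) applies with exponents $ac_i$ for some $a>1$, and gives $\int F_m^a\,d\gamma_n\le1$. Also, $F_m$ vanishes outside a set of $\Pi$-measure at most $\delta_m$. Since $\Pi>0$ a.e., the Lebesgue measure of this set within the ball tends to zero. By Hölder's inequality, the integral tends to zero. Now let $\varepsilon\downarrow0$. □

Taking $g^m=q$ yields a nondecreasing function $\omega$, with $\omega(0+)=0$, such that

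$$\Pi(S_i\theta\in A_i\text{ for all }i\in I)\le\omega(\delta)\,\delta,\qquad\delta=\sum_{i\in I}\int_{A_i}q_i,\quad c(I)\ge1. \tag{9}$$

**Lemma B.2 (Oscillations).** *Suppose $y_i^m\rightharpoonup0$ in $L^2(q_i)$ and the squares $(y_i^m)^2$ are uniformly integrable. Then*

$$\limsup_m\ \mathbb E\Big[\Big(\sum_ic_iy_i^m\Big)^2-\kappa\sum_ic_i(y_i^m)^2\Big]\le0 .$$

*Proof.* Pass to a subsequence attaining the limsup. Truncate each $y_i$ at level $T$, and subtract a weak limit of the truncations along a further subsequence. The new sequence is bounded and weakly null. Its $L^2$ distance from $y_i$ is uniformly small for large $T$. We may therefore assume that the $y_i$ are uniformly bounded. Since $q_i>0$ a.e., they then tend to zero weak-$*$ in $L^\infty(\mathbb R^{d_i})$.

The integrand is now uniformly bounded. By approximation in $L^1$, it suffices to replace $\Pi$ by $\chi^2$, where $\chi$ is a real Schwartz function with Fourier support in some ball of radius $R$. Set $W_i=\chi\cdot(y_i\circ S_i)$. The transforms $\widehat W_i$ are uniformly bounded and tend to zero pointwise, hence in $L^2$ on bounded sets.

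Each $\widehat W_i$ is supported within distance $R$ of $\operatorname{ran}E_i$. By (3), these neighborhoods have bounded intersection over any $I$ with $c(I)\ge1$. So at every frequency outside a fixed ball, the indices with $\widehat W_i\ne0$ have total weight at most $\kappa$. There, Cauchy–Schwarz gives $|\sum_ic_i\widehat W_i|^2\le\kappa\sum_ic_i|\widehat W_i|^2$. Plancherel's theorem completes the proof. □

For $u\in[-1,\infty)^N$, define

$$\Phi(u)=\prod_i(1+u_i)^{2c_i}-1-\sum_ic_i\big((1+u_i)^2-1\big).$$

Near zero,

$$\Phi(u)=2\Big(\sum_ic_iu_i\Big)^2-2\sum_ic_iu_i^2+O(|u|^3). \tag{10}$$

**Lemma B.3 (Concavity).** *There are $\eta,\delta>0$ with the following property. If the set $I(u)=\{i:|u_i|\ge\eta\min(1,|u|_\infty)\}$ satisfies $c(I(u))<1$, then $\Phi(u)\le-\delta|u|^2$.*

*Proof.* Otherwise, take counterexamples $u^k\ne0$ for $\eta=\delta=1/k$. Along a subsequence, $I(u^k)=I$ is fixed, and the coordinates outside $I$ are $o(\min(1,|u^k|))$. Along a further subsequence, one of three cases occurs.

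- If $u^k\to0$, then (10) and Cauchy–Schwarz give $\limsup\Phi(u^k)/|u^k|^2\le-2(1-c(I))\min_ic_i$.
- If $u^k\to u\ne0$, then $u$ is supported in $I$. The arithmetic–geometric mean inequality, with the extra weight $1-c(I)$ on the value $1$, gives $\Phi(u)<0$.
- If $|u^k|\to\infty$, the product in $\Phi$ is $O(|u^k|^{2c(I)})$. Hence $\limsup\Phi(u^k)/|u^k|^2\le-\min_ic_i$.

Each case contradicts $\Phi(u^k)>-|u^k|^2/k$. □

We decrease $\delta$ if necessary so that $\delta\le\frac12\min_ic_i$.

### B.2 Proof of Proposition 3.1

Put $u_i=\sqrt{g_i/q_i}-1$ and $y=u/h_m$. By exactness, $\mathbb E|y|^2=1$ and $\mathbb E(1+u_i)^2=1$. Therefore

$$\Lambda(g)/Z-1=\mathbb E\,\Phi(u).$$

Pass to a subsequence on which $\alpha_i(k)=\lim_m\mathbb E[y_i^2;|y_i|\le k]$ exists for all integers $k$. Choose $T_m\to\infty$ so slowly that $T_mh_m\to0$ and $\mathbb E[y_i^2;|y_i|\le T_m]\to\sup_k\alpha_i(k)$. The functions $\bar y_i=y_i\mathbf 1_{|y_i|\le T_m}$ then have uniformly integrable squares. They are weakly null, because $y_i$ is weakly null and $\mathbb E|y_i-\bar y_i|\le1/T_m$.

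Let $A=\{|y|_\infty>T_m\}$. Since $\Pi(A)\to0$, we have $\mathbb E[|\bar y|^2;A]\to0$. By (10) and Lemma B.2,

$$h_m^{-2}\,\mathbb E[\Phi(u);A^c]\le-2(1-\kappa)\sum_ic_i\,\mathbb E\bar y_i^2+o(1). \tag{11}$$

On $A$, we bound $\Psi=\Phi(u)+\delta|u|^2$ separately for each value $I$ of $I(u)$.

*Case $c(I)<1$.* Lemma B.3 gives $\Psi\le0$.

*Case $c(I)\ge1$ and $|u|_\infty\ge1$.* Here $|u_i|\ge\eta$ for all $i\in I$. Since $(1+u_i)^2\ge u_i^2/2-1$, we have $\Psi\le\prod_i(1+u_i)^{2c_i}+C$. Also, $\int_{|u_i|\ge\eta}(q_i+g_i)\le C_\eta h_m^2$. By Lemma B.1 and (9), this case contributes at most $o(h_m^2)$ to $\mathbb E[\Psi;A]$.

*Case $c(I)\ge1$ and $|u|_\infty<1$.* Put $Y=\min_{i\in I}|y_i|$. Then $Y\ge\eta|y|_\infty>\eta T_m$ and $\Psi\le C|u|^2\le C_\eta h_m^2Y^2$. By (9) and Chebyshev's inequality,

$$\begin{aligned}\mathbb E[Y^2;Y>\eta T_m]&=\int_0^\infty2t\,\Pi\big(Y>\max(t,\eta T_m)\big)\,dt\\&\le\omega\big((\eta T_m)^{-2}\big)\int_0^\infty2t\sum_i\Pi(|y_i|>t)\,dt=\omega\big((\eta T_m)^{-2}\big).\end{aligned}$$

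So this case also contributes at most $o(h_m^2)$.

The three cases give

$$h_m^{-2}\,\mathbb E[\Phi(u);A]\le-\delta\,\mathbb E[|y|^2;A]+o(1).$$

Add this to (11), and use $\mathbb E|\bar y|^2+\mathbb E[|y|^2;A]\ge1$. □

### B.3 Proof of Theorem 3.2

Let $g_i^t(x)$ be either $q_i(x+tS_iv)$, for a fixed $v\in\Theta$, or $e^{td_i}q_i(e^tx)$. A change of variables shows that $\Lambda(g^t)/Z$ equals, respectively,

$$\mathbb E\,e^{t\langle v,Q\theta\rangle-t^2\langle v,Qv\rangle/2}\qquad\text{or}\qquad e^{t(\sum_ic_id_i-n)}\,\mathbb E\,e^{(1-e^{-2t})\langle\theta,Q\theta\rangle/2}.$$

By (6), both are smooth near $t=0$. In both cases, $\sqrt{g^t}=\mathcal U_t\sqrt q$ for a strongly continuous unitary group $\mathcal U_t$. Thus $h(t)=\|\mathcal U_t\sqrt q-\sqrt q\|$ is even and tends to zero with $t$.

Suppose $h(t_m)/|t_m|\to\infty$ along some $t_m\to0$. Choose the signs of $t_m$ so that the linear Taylor term of $\Lambda(g^{t_m})$ is nonnegative. Then

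$$\Lambda(g^{t_m})-Z\ge-Ct_m^2=-o\big(h(t_m)^2\big).$$

For $\varphi\in C_c^\infty$, we have $\langle\mathcal U_t\sqrt q-\sqrt q,\varphi\rangle=\langle\sqrt q,\mathcal U_{-t}\varphi-\varphi\rangle=O(|t|)$. The normalized differences are therefore weakly null. This contradicts Proposition 3.1.

Hence $h(t)=O(|t|)$, so the distributional derivatives at $t=0$ lie in $L^2$. These derivatives are $S_iv\cdot\nabla\sqrt{q_i}$ and $x\cdot\nabla\sqrt{q_i}+\frac{d_i}2\sqrt{q_i}$. Since each $S_i$ is surjective, the theorem follows. □

## C Proofs for the Liouville theorem and its consequences

### C.1 Proof of Theorem 4.1

Suppose $I\ne J$ and $c(I)=c(J)=1$. There is then an index $i\in I\setminus J$, so $U_J\subseteq\ker S_i\subseteq K_I$. Restricting to $K_I$ thus removes the block $U_I$ and leaves exactly the other blocks. By Proposition 2.1 and induction, it suffices to treat a reduced datum with $n\ge1$. We must show that $\Pi$ is Gaussian and that $q$ is a maximizer.

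**Step 1: the score.** By Theorem 3.2, both $s_i=\nabla q_i/q_i$ and $x\cdot s_i$ lie in $L^2(q_i)$. Define

$$s=-Q\theta+\sum_ic_iS_i^\top s_i\in L^2(\Pi). \tag{12}$$

We check that $\nabla\Pi=s\,\Pi$ weakly. On almost every line parallel to a coordinate axis, each $\sqrt{q_i}\circ S_i$ has a locally absolutely continuous version, and $s\Pi$ is integrable. On such a line, $\Pi$ is continuous, and the chain rule holds wherever $\Pi>0$. Apply the fundamental theorem of calculus to $(\Pi-\varepsilon)_+$ and let $\varepsilon\downarrow0$. This proves the claim.

By cutoff and truncation, $\mathbb E[\varphi s]=-\mathbb E\nabla\varphi$ for every Lipschitz $\varphi\in L^2(\Pi)$. Taking for $\varphi$ functions of $S_i\theta$, and then the coordinates of $Q\theta$, gives

$$\mathbb E[s\mid S_i\theta]=S_i^\top s_i,\qquad\mathbb E\langle s,Q\theta\rangle=-\operatorname{tr}Q. \tag{13}$$

By (6) and (12), $\langle\theta,s\rangle$ is integrable. Test against $\chi(\theta/R)\,\theta$, for a smooth cutoff $\chi$, and let $R\to\infty$. This gives $\mathbb E\langle\theta,s\rangle=-n$. Likewise, $\mathbb E\langle S_i\theta,s_i\rangle=-d_i$. Hence

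$$n=\mathbb E\langle\theta,Q\theta\rangle+\sum_ic_id_i. \tag{14}$$

**Step 2: a sum of squares.** The matrix $\mathbb E[ss^\top]$ is positive definite, because a probability density cannot be constant along a direction. Choose coordinates in which it equals $\mathrm{Id}$, and renormalize the slices so that $S_iS_i^\top=\mathrm{Id}$. Pairing (12) with $s$ and using (13) gives

$$n=\operatorname{tr}Q+\sum_ic_i\,\mathbb E|s_i|^2 .$$

Equation (13) also gives

$$\mathbb E|S_is-s_i|^2=d_i-\mathbb E|s_i|^2,\qquad\mathbb E|Q^{1/2}(s+\theta)|^2=\mathbb E\langle\theta,Q\theta\rangle-\operatorname{tr}Q .$$

These three identities and (14) prove (4). Therefore, almost everywhere,

$$E_is(\theta)=S_i^\top s_i(S_i\theta),\qquad Qs(\theta)=-Q\theta. \tag{15}$$

Now (12) reads $s=(Q+\sum_ic_iE_i)s$. Since $\mathbb E[ss^\top]=\mathrm{Id}$,

$$Q+\sum_ic_iE_i=\mathrm{Id}. \tag{16}$$

**Step 3: the score is locally bounded.** This step excludes degeneration of $\Pi$ along a null set. Let $\xi$ be a centered Gaussian vector whose support is a proper subspace $V$, and let $I=\{i:\ker S_i\subseteq V\}$. By (3), $c(I)<1$. The matrix on the left of

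$$\Big(\mathrm{Id}-\sum_{i\in I}c_iE_i\Big)s=-Q\theta+\sum_{j\notin I}c_jE_js$$

is therefore invertible. By (15), $E_js$ is invariant under $\ker S_j$. Let $\zeta_j$ be a standard Gaussian vector on $\ker S_j$, independent of $\xi$. By Fubini, for a.e. $\theta$ we have almost surely

$$|s(\theta+\xi)|\le C\Big(|\theta+\xi|+\sum_{j\notin I}|s(\theta+\xi+\zeta_j)|\Big).$$

Each $\xi+\zeta_j$ has support strictly larger than $V$. Start from $\xi=0$ and iterate at most $n$ times. This gives

$$|s(\theta)|\le C\Big(|\theta|+X+\sum_l|s(\theta+\xi_l)|\Big),$$

where $X$ is a finite random variable and the $\xi_l$ are finitely many nondegenerate Gaussian vectors. None of these depends on $\theta$.

For $|\theta|\le R$, the densities of $\theta+\xi_l$ are dominated by one integrable function. Since $s$ is finite a.e., the right side is below a constant $C_R$ with probability at least $1/2$. The left side is deterministic, so $|s|\le C_R$ a.e. on the ball. The functions $\log(\Pi+\varepsilon)$ are then uniformly Lipschitz on each ball. Thus $\log\Pi$ is locally Lipschitz, with gradient $s$.

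**Step 4: the law is Gaussian.** At this point one could invoke the splitting theorem in [14]; we give a direct argument. Let $F$ be a mollification of $\log\Pi$. By (15), $\nabla^2F$ commutes with every $E_i$, and $Q\nabla^2F=-Q$. At a fixed point, put $T(a,b)=\nabla\partial_a\partial_bF$. Differentiating these relations gives

$$E_iT(a,b)=T(E_ia,b)=T(a,E_ib),\qquad QT(a,b)=0 .$$

Hence $E_iE_jT(a,b)=T(E_ia,E_jb)=E_jE_iT(a,b)$. The $E_i$ thus preserve the span of the values of $T$, and commute on it.

If this span is nonzero, it contains a joint eigenvector $e$. Let $I=\{i:E_ie=e\}$. Since $Qe=0$, equation (16) gives $c(I)=1$, contradicting (3). So $T=0$ everywhere, and $\log\Pi$ is quadratic. By our normalization and (15), $\Pi=\mathcal N(m,\mathrm{Id})$ with $Qm=0$.

Finally, (16) gives

$$\Lambda(g)=(2\pi)^{(n-\sum_ic_id_i)/2}\int\prod_i(g_i/\gamma_{d_i})(S_i\theta)^{c_i}\,d\gamma_n .$$

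By (1), the standard Gaussian tuple is a maximizer. Since $Qm=0$, so is its translate $q$. □

### C.2 Proof of Theorem 4.2

The function $G=\exp(\sum_ic_i\ell_i)$ is $p_0$-integrable by (1). The density $d\Pi_\tau/dp_0$ is proportional to $G^{\beta(\tau)\sigma_{\rm data}^2}\le1+G$. Dominated convergence gives $\Pi_\tau\to\Pi_0$ in total variation. If some marginal of $\Pi_0$ differs from its target, contraction of total variation under $S_i$ gives the last assertion.

*Condition 1 implies condition 2.* Each free block $U_I$ is orthogonal to $K_I$, so the space $V_0$ of Theorem 4.1 is the orthogonal complement of the blocks. By Proposition 2.1, we may restrict to $V_0$, where $\Pi_0=\mathcal N(m,\Sigma)$. Put

$$z=\nabla\log(\Pi_0/p_0)=D\theta+b,\qquad D=\mathrm{Id}-\Sigma^{-1},\quad b=\Sigma^{-1}m .$$

Equations (12) and (13) give $z=\sum_ic_i\,\mathbb E[E_iz\mid S_i\theta]$. Therefore

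$$\mathbb E|z|^2=\sum_ic_i\,\mathbb E\big|\mathbb E[E_iz\mid S_i\theta]\big|^2\le\mathbb E\langle z,Mz\rangle\le\mathbb E|z|^2 .$$

Both inequalities are equalities. So $E_iz$ is a function of $S_i\theta$, and $Mz=z$. Equivalently, $D$ commutes with each $E_i$, $MD=D$ and $Mb=b$. These conditions are equivalent to (5).

*Condition 2 implies condition 1.* Since $\Sigma$ commutes with $E_i$, the Gaussian factor contributes $\frac12\langle\theta,E_iD\theta\rangle+\langle E_ib,\theta\rangle$ to $\ell_i$, up to a constant. Summing with weights $c_i$ gives $\frac12\langle\theta,D\theta\rangle+\langle b,\theta\rangle$. The log-ratio of each block appears with total weight one. Hence $\Pi_0=P$.

Finally, let $P'$ have the target marginals and finite $\mathrm{KL}(P'\|p_0)$. Data processing gives $\ell_i\in L^1(q_i)$, so

$$\mathrm{KL}(P'\|p_0)=\mathrm{KL}(P'\|\Pi_0)+\sum_ic_i\int\ell_i\,q_i-\log\int G\,dp_0 .$$

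Only the first term on the right depends on $P'$. A feasible $\Pi_0$ is therefore the unique minimizer. □

### C.3 Young's inequality and a supercritical example

*Proof of Corollary 4.3.* A convolution of nonnegative functions is lower semicontinuous. So the sets $A_i=\{x:(u_j*u_k)(-x)>0\}$ are open and nonempty, and $u_i>0$ a.e. on $A_i$. It follows that $A_j+A_k\subseteq-A_i$, and hence $A_i\supseteq A_i+(A_j-A_j)$. Since $A_j-A_j$ is a neighborhood of zero, $A_i=\mathbb R^d$.

Take $\Theta=\{x_1+x_2+x_3=0\}$, $S_i\theta=x_i$, $c_i=1/p_i$ and $Q=0$. This datum is finite by Young's inequality. The hypothesis says that $q_i=u_i^{p_i}/\|u_i\|_{p_i}^{p_i}$ is exact. Every nonzero $\theta$ has at least two nonzero components, and any two weights sum to more than one. There are thus no free blocks, and Theorem 4.1 applies. □

**The supercritical example.** We use a theorem of Bleher and Sinai [8, Theorem 4.1]. For $a>3/2$ close to $3/2$ and $b=2^{(a-2)/2}$, there is a probability density $p(x)\le Ce^{-cx^4}$, with $c>0$, such that

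$$p(x)\propto e^{b^2x^2}\int e^{-t^2}p(bx-t)\,p(bx+t)\,dt .$$

The function $\tilde p(x)=p(x)e^{-x^2/2}$ then satisfies $\tilde p(x)\propto e^{(4b^2-1)x^2/2}(\tilde p*\tilde p)(2bx)$. Its Laplace transform $H(y)=\int e^{xy}\tilde p(x)\,dx$ consequently satisfies

$$H(y)\propto\int H\big(\varrho y+\sqrt{1-\varrho^2}\,\zeta\big)^2\,d\gamma_1(\zeta),\qquad\varrho=2^{-a/2}.$$

Take two scalar slices with prior correlation $\varrho$ and $c_1=c_2=2/3$. The last display says that $q_1=q_2\propto H^3\gamma_1$ is exact. The function $\log H$ is strictly convex and $O(|y|^{4/3})$ at infinity, so these targets are integrable and non-Gaussian. Here $\|M\|=\frac23(1+\varrho)<1.07$.
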